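# Thompson Sampling Attains the Known-Library Regret Rate in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that solves many related reinforcement-learning (RL) tasks should eventually do about as well as one that was given the list of possible tasks. Existing guarantees of this kind rely on forced exploration, on well-separated tasks, and on tasks long enough to explore the whole state space. We show that Thompson sampling needs none of these.

Suppose that $T$ tasks of $n$ episodes each come from an unknown library of $C$ Markov decision processes (MDPs). For every prior, Thompson sampling that updates its posterior after every second episode has Bayesian regret at most $T\sqrt{Cn\ln C}$, plus a term of order $(nT)^{3/4}$ with a polynomial coefficient. The leading term does not depend on the states, actions or horizon. It is optimal up to a factor $O(\sqrt{\ln C})$ even if the library is known. The result covers continuous states, hidden task boundaries and Dirichlet-process priors, and it implies the same bound against an adversary.

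## 1 Introduction

The purpose of lifelong RL is to pay for the size of the environment once, rather than once per task. Consider a system that serves users of $C$ types, each type being an MDP. If the MDPs were known, the system could treat their optimal policies as the arms of a bandit. Its regret on a user who stays for $n$ episodes would be about $\sqrt{Cn}$, however large the MDPs are. The difficulty is that this *library* of MDPs must itself be learned, from users whose types are never revealed.

Brunskill and Li (2015) identified cross-task exploration as the central issue. Their algorithm occasionally explores a task exhaustively and compares the estimated model with those already collected. This requires finite MDPs, a bounded diameter, a known separation between models, and tasks long enough to try every state–action pair many times. They closed with two questions: whether the theory extends to continuous MDPs, and what can be proved about Thompson sampling.

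This paper addresses both questions, with three contributions.

1. We bound the regret of Thompson sampling for an arbitrary prior over libraries and task sequences (Theorem 1). The size of the MDPs affects only a term that is sublinear in the number of tasks. The only change to the usual algorithm is that the posterior is updated after each pair of episodes.
2. We obtain the same per-task rate when the posterior is updated after every episode (Theorem 5). Here the sublinear term is polynomial in the number of candidate policies, which suffices for multi-armed bandits.
3. We show that the per-task rate is nearly optimal, and that the quadratic dependence of the learning period on the problem size is correct for this algorithm (Proposition 6).

The usual one-episode analysis cannot give these results. A single episode may incur constant regret while revealing nothing about the library and almost nothing about the current type. We prove that this cannot happen for two episodes.

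### Related Work

Brunskill and Li (2013; 2015) and Nguyen and Mehta (2023) first identify each task and then pool data. All assume separation and long tasks. For example, the last work pays $\tilde O(SA/\lambda^2)$ times the diameter per task, for $S$ states, $A$ actions and separation $\lambda$. Mutti and Tamar (2024) assume a known library. In latent MDPs the type is redrawn in every episode, and the sample complexity is exponential in $C$ (Kwon et al. 2021; 2024). For bandits, Azizi et al. (2022) and Duong, Wang and Zhang (2024) obtain transfer through explicit exploration.

Hierarchical posterior sampling for multi-task RL was proposed by Wilson et al. (2007), without a regret bound. Later analyses treat Gaussian hierarchies (Kveton et al. 2021; Hong et al. 2022a) or a given mixture prior (Hong et al. 2022b). To our knowledge, no earlier analysis gives a per-task cost independent of the problem size when the library is unknown.

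Our proof builds on the information ratio of Russo and Van Roy (2016), and on its use for changing environments by Min and Russo (2023). Several other ingredients are borrowed:

- Correlations between samples from one task underlie moment methods for mixtures (Azar, Lazaric and Brunskill 2013; Kwon et al. 2022).
- The matrix inequality in Lemma 2 appears in Ge, Jin and Zheng (2017).
- The telescoping step in Lemma 3 follows the observable-operator analysis of Liu et al. (2022).
- Coverability is due to Xie et al. (2023).

The new step is to show that the data Thompson sampling collects on its own align any two plausible libraries by a rotation, and that the alignment persists under the true optimal policy.

## 2 The Unknown-Library Problem

### Formulation

Let $\mathcal M$ be a class of MDPs with horizon $H$, a fixed initial state and $A$ actions. In $M\in\mathcal M$, taking action $a$ in state $s$ at step $h$ gives an outcome $o$, consisting of a reward and a next state, with probability $P_M(o\mid h,s,a)$. The return $r(\tau)$ of a trajectory $\tau$ lies in $[0,1]$. We write $V_M(\pi)$ for the expected return of policy $\pi$, and $\pi_M$ for a fixed deterministic optimal policy.

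States and rewards may be continuous. In that case probabilities are densities with respect to a fixed $\sigma$-finite product measure, and sums over states or outcomes denote integrals. All maps are assumed measurable.

We measure size by *coverability*. Let $d^\pi_{M,h}$ be the law of the state and action at step $h$. We let $K$ be any number such that, for every $M$ and $h$, some function $\beta_{M,h}$ satisfies

$$d^\pi_{M,h}\le\beta_{M,h}\ \text{ for all }\pi,\qquad \sum_{s,a}\beta_{M,h}(s,a)\le K .$$

Finite MDPs have $K\le SA$. If next-state densities are at most $\kappa$ relative to a probability measure, then $K\le\kappa A$. MDPs of rank $d$ have $K\le dA$, even when their features are unknown and differ between types.

The game has $N$ episodes, grouped into $B=N/2$ rounds. The environment first draws a library $\Theta=(M_1,\dots,M_C)$ from $\mathcal M$, where $C$ may be random. Let $F_j$ be the agent's history before round $j$. In round $j$:

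- The environment chooses a label $z_j\in\{1,\dots,C\}$, using $\Theta$, $F_j$ and private randomness.
- The agent plays two episodes in $M_{z_j}$. It observes the trajectories but not the label.

A task is a block of consecutive rounds with one label. Its boundaries need not be announced. The agent knows only the *prior*, that is, the joint law of the library and the rule that produces the labels.

If episode $i$ uses policy $\pi_i$ in MDP $M^{(i)}$, the regret is

$$\mathrm{Reg}=\mathbb E\sum_{i=1}^N\big[V_{M^{(i)}}(\pi_{M^{(i)}})-V_{M^{(i)}}(\pi_i)\big].$$

Our bounds involve three further quantities:

$$\bar C=(\mathbb E\,C^2)^{1/2},\qquad \mathcal H=\mathrm{Ent}(z_1,\dots,z_B),\qquad \Lambda=I(\Theta;F_{B+1}).$$

Here $\mathrm{Ent}$ is entropy and $I$ is mutual information, both in nats. Typically $\mathcal H$ grows linearly with the number of tasks, whereas $\Lambda\le\mathrm{Ent}(\Theta)$ does not.

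### Paired Thompson Sampling

**Algorithm 1.** For $j=1,\dots,B$:

1. Draw two MDPs independently from the posterior law of $M_{z_j}$ given $F_j$.
2. Run the optimal policy of each for one episode.
3. Add both episodes to the history.

The algorithm has no exploration schedule and no test for new types.

**Theorem 1.** *For an integer $q\ge1$, let $N_q$ be the expected number of episodes whose label exceeds $q$. For every prior and every $q$, Algorithm 1 satisfies*

$$\mathrm{Reg}\le\sqrt{qN\mathcal H}+N_q+11\,\bar C^{5/4}H\sqrt K\,\Lambda^{1/4}N^{3/4}.$$

For a library of fixed size, take $q=C$, so that $N_q=0$. The essential feature is that $K$ multiplies a power of $\Lambda$ and never multiplies $\mathcal H$.

### Regret Analysis

The proof, in Appendix D, rests on three lemmas about one round. In these lemmas we condition on the history before the round, and $\bar C$ is also computed conditionally.

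Let $z$ be the current label, let $\pi^*=\pi_{M_z}$, and let $p$ be the law of $\pi^*$. The round produces $Y=(\pi_1,\tau_1,\pi_2,\tau_2)$, where $\pi_1,\pi_2\sim p$ are independent of each other and of $(\Theta,z)$. Define

$$w_c=\mathbb P(z=c\mid\Theta),\qquad I=I(z;Y\mid\Theta),\qquad J=I(\Theta;Y).$$

A prefix $\tau=(a_1,o_1,\dots,a_h,o_h)$ has length $|\tau|=h$. Its probability under a deterministic policy $\pi$ in $M$ is $\pi(\tau)P_M(\tau)$. Here $P_M(\tau)$ is the product of the outcome probabilities, and $\pi(\tau)\in\{0,1\}$ indicates whether the actions agree with $\pi$. Put

$$p(\tau)=\mathbb E_{\pi\sim p}\,\pi(\tau),\qquad u(\tau)=\big(\sqrt{w_c}\,P_{M_c}(\tau)\big)_{c\le C}.$$

Because the two episodes share a label, their joint law is a Gram matrix:

$$\mathbb P(\tau_1,\tau_2\mid\Theta)=p(\tau_1)\,p(\tau_2)\,\langle u(\tau_1),u(\tau_2)\rangle.\tag{1}$$

Let $\Theta'$ be a copy of $\Theta$ that is independent of $(\Theta,z)$, and mark its associated objects with primes. Pad both libraries with entries of weight zero to the common length $D=\max(C,C')$. Set $m(\tau)=\|u(\tau)\|_1+\|u'(\tau)\|_1$. Unmarked norms are Euclidean, and $0/0=0$.

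The first lemma says that if the round reveals little about the library, then $u$ is nearly a rotation of $u'$ on the trajectories the agent sees.

**Lemma 2.** *There are an orthogonal matrix $Q$ and a number $\xi$, both functions of $(\Theta,\Theta')$, such that $\mathbb E[\sqrt D\,\xi]\le3\bar C\sqrt J$ and the error $e=u-Qu'$ satisfies*

$$\sum_{|\tau|=h}p(\tau)\frac{\|e(\tau)\|^2}{m(\tau)}\le\xi\qquad\text{for }0\le h\le H.$$

The second lemma is the main step. The optimal policy is correlated with $\Theta$, and its trajectories may be exponentially unlikely under $p$. The same rotation is nevertheless accurate on them.

**Lemma 3.** *Let $\varepsilon_c(\pi)=\sum_{|\tau|=H}\pi(\tau)|e_c(\tau)|$. Then*

$$\mathbb E\big[\varepsilon_z(\pi^*)/\sqrt{w_z}\big]\le9\,\bar C^{5/4}H\sqrt K\,J^{1/4}.$$

Rotations preserve length. We may therefore measure in $\Theta'$ how much the value of $\pi^*$ varies across types. Relative to $\Theta'$, the policy $\pi^*$ is just another draw from $p$, so this variation is controlled by the information the agent actually gains.

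**Lemma 4.** *Each episode of the round has expected regret at most*

$$\sqrt{qI/2}+\mathbb P(z>q)+9\,\bar C^{5/4}H\sqrt K\,J^{1/4}.$$

### Updating After Every Episode

If the posterior is updated between the two episodes, the second policy depends on the first trajectory, and (1) fails. A different argument, given in Appendix E, still yields the per-task rate.

**Theorem 5.** *Suppose there are $T$ tasks of $n$ episodes each, the library has size $C$, and $\pi_M$ takes at most $L$ values as $M$ ranges over $\mathcal M$. For every prior, ordinary Thompson sampling satisfies*

$$\mathrm{Reg}\le T\sqrt{\tfrac12Cn\ln C}+T+5\,C^{1/5}L^{2/5}\Lambda^{1/10}N^{9/10}.$$

The first term is exactly the bound of Russo and Van Roy (2016) for an agent that knows the library, summed over tasks. In a bandit, $L$ is at most the number of arms. In MDPs it can be exponentially large, which Theorem 1 avoids.

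### Lower Bounds

**Proposition 6.** *Consider $T$ tasks of $n$ episodes each, with $n$ even.*

*(a) If $n\ge C\ge2$, there is a known library of size $C$ on which every algorithm has regret $\Omega(T\sqrt{Cn})$.*

*(b) For every $K\ge21$, there is a prior on $K$-armed bandits with $C=2$ under which Algorithm 1 has regret at least $N/8$ whenever $N\le(K-1)^2/(40n)$.*

The proof is in Appendix F. For the prior in (b), Theorem 1 gives

$$\mathrm{Reg}/N\le\sqrt{2\ln2/n}+O\big((K^2\ln K/N)^{1/4}\big).$$

Thus, for any fixed $n\ge200$, Algorithm 1 needs $\tilde\Theta(K^2)$ episodes to bring its average regret below $1/8$.

## 3 Application to Lifelong RL

### Per-task Regret

For a finite class $\mathcal M$, write

$$W=11\,C^{3/2}H\sqrt K\,(\ln|\mathcal M|)^{1/4}N^{3/4}.$$

**Corollary 7.** *Let $\mathcal M$ be finite with $|\mathcal M|\ge2$, and let every task have an even number of episodes.*

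*(a) For $T$ tasks of $n$ episodes from a library of size $C$, Algorithm 1 has $\mathrm{Reg}\le T\sqrt{Cn\ln C}+W$.*

*(b) For at most $T\le N/2$ tasks with unknown lengths and hidden boundaries, it has $\mathrm{Reg}\le\sqrt{CNT\ln(eCN/T)}+W$.*

*(c) In either setting there is a distribution over priors with the following property. Drawing a prior from it and running Algorithm 1 attains the stated bound, plus one, for every library and every task sequence. If there are finitely many outcomes, this also holds against an adaptive adversary.*

*(d) Suppose $T$ tasks of $n$ episodes are drawn from a Dirichlet process on $\mathcal M$ with concentration $\alpha$. Then Algorithm 1 has*

$$\mathrm{Reg}=O\Big(T\sqrt{(1+\alpha)\,n\ln n\,\ln(2+\alpha)}\Big)+\tilde O\Big((1+\alpha)^{3/2}H\sqrt K\,(\ln|\mathcal M|)^{1/4}N^{3/4}\Big).$$

The proof is in Appendix G. In (a), we have $W\le T\sqrt{Cn}$ once $T\ge(11CH)^4K^2n\ln|\mathcal M|$. Polynomially many tasks therefore suffice, even if no task visits more than a negligible part of the state space. When boundaries are visible, a task of odd length is handled by ignoring its last episode, at a cost of at most one.

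Part (c) treats the adversarial task sequences of Brunskill and Li (2015) without their separation, diameter or long-task assumptions. Part (d) treats the prior of Wilson et al. (2007) in the case where each class is a single MDP.

The class $\mathcal M$ need not be finite. Suppose there are $S$ states and $E$ possible outcomes, $C$ is fixed, and the label sequence is drawn in advance, independently of $\Theta$. Given the labels, the outcome counts of each type are sufficient for $\Theta$. Hence $\Lambda\le CSAHE\ln(N+1)$ for every prior on libraries, and Theorem 1 applies with this value.

### Cross-task Exploration

**Remark.** These results do not make cross-task exploration unnecessary. They show that posterior sampling supplies it. An agent that is Bayes-optimal for each task separately may supply none.

For example, let $C=1$. One known arm pays $1/2$. Among $k>n^2+1$ other arms, a uniformly random one pays $1$ and the rest pay $0$. The first trial of an unknown arm loses $1/2$ with probability $1-1/k$. The good arm is found within the task with probability at most $n/k$, and then gains at most $n/2$. Such an agent therefore never explores, and its regret is $N/2$.

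## 4 Conclusions

After polynomially many tasks, paired Thompson sampling has a per-task regret within a factor $O(\sqrt{\ln C})$ of the minimax rate for a known library. The tasks may be short and arbitrarily similar, and their states may be continuous.

The guarantees concern episodic regret rather than discounted sample complexity. They are statistical: they assume exact posterior sampling and planning, and the distribution over priors in Corollary 7(c) is not constructed explicitly. We also leave open whether updating after every episode admits a bound polynomial in $K$ and $H$.

## Appendix A. Proof for Lemma 2

Let $f_\Theta$ be the square root of the density (1), and let $\delta=\|f_\Theta-f_{\Theta'}\|_{L^2}$. Let $\bar f$ be the square root of the marginal density of $(\tau_1,\tau_2)$. The functions $f_\Theta$ and $f_{\Theta'}$ are i.i.d., so

$$\mathbb E\,\delta^2=2\,\mathbb E\|f_\Theta-\mathbb Ef_\Theta\|_{L^2}^2\le2\,\mathbb E\|f_\Theta-\bar f\|_{L^2}^2\le2J.$$

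The last step bounds squared Hellinger distance by relative entropy. Set $\xi=\sqrt{2D}\,\delta$. Since $\mathbb ED^2\le2\bar C^2$, Cauchy–Schwarz gives $\mathbb E[\sqrt D\,\xi]\le2\sqrt2\,\bar C\sqrt J\le3\bar C\sqrt J$.

**The Gram matrices are close.** Let $U$ have one row $\sqrt{p(\tau)/m(\tau)}\,u(\tau)^\top$ for each full trajectory, and define $U'$ likewise. For continuous outcomes these are operators from $\mathbb R^D$ to $L^2$.

Write $k=\langle u(\tau_1),u(\tau_2)\rangle\ge0$, and define $k'$ likewise. By Cauchy–Schwarz, $(\sqrt k+\sqrt{k'})^2\le m(\tau_1)m(\tau_2)$. Therefore

$$\|UU^\top-U'U'^\top\|_F^2=\sum_{\tau_1,\tau_2}\frac{p(\tau_1)p(\tau_2)(k-k')^2}{m(\tau_1)m(\tau_2)}\le\sum_{\tau_1,\tau_2}p(\tau_1)p(\tau_2)\big(\sqrt k-\sqrt{k'}\big)^2=\delta^2 .$$

**Choosing the rotation.** Using a singular value decomposition of $U^\top U'$, choose an orthogonal $Q$ such that $U^\top U'Q^\top$ is symmetric positive semidefinite. Put $X=U-U'Q^\top$ and $Z=U+U'Q^\top$. Then $Z^\top X$ is symmetric, $Z^\top Z\succeq X^\top X$, and

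$$UU^\top-U'U'^\top=\tfrac12(XZ^\top+ZX^\top).$$

It follows that

$$\delta^2\ge\tfrac12\operatorname{tr}(X^\top X\,Z^\top Z)+\tfrac12\operatorname{tr}\big((Z^\top X)^2\big)\ge\tfrac12\operatorname{tr}\big((X^\top X)^2\big)\ge\frac{\|X\|_F^4}{2D}.$$

Thus $\|X\|_F^2\le\xi$, which is the claim for $h=H$.

**Shorter prefixes.** Write $\tau ao$ for the extension of $\tau$ by action $a$ and outcome $o$. For every $a$, we have $e(\tau)=\sum_oe(\tau ao)$ and $m(\tau)=\sum_om(\tau ao)$. By Cauchy–Schwarz,

$$\frac{\|e(\tau)\|^2}{m(\tau)}\le g(\tau,a):=\sum_o\frac{\|e(\tau ao)\|^2}{m(\tau ao)}.\tag{2}$$

The weights $\pi(\tau ao)$ and $p(\tau ao)$ do not depend on $o$. Denote them by $\pi(\tau a)$ and $p(\tau a)$. They sum over $a$ to $\pi(\tau)$ and $p(\tau)$. So (2) shows that the sum in the lemma is nondecreasing in $h$. ∎

## Appendix B. Proof for Lemma 3

**Step 1: local errors.** Fix a step $h$ and a pair $x=(s,a)$. Let $P_c(o)=P_{M_c}(o\mid h,s,a)$, and let $P'(o)$ be the diagonal matrix with entries $P_{M'_c}(o\mid h,s,a)$. Define a seminorm on $\mathbb R^D$ by

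$$G_{c,h,x}(v)=\sum_o\big|P_c(o)(Qv)_c-(QP'(o)v)_c\big|.$$

For a prefix $\tau$ of length $h-1$ ending in $s$, abbreviate $G_c(\tau,a)=G_{c,h,x}(u'(\tau))$. The Markov property gives $u_c(\tau ao)=P_c(o)u_c(\tau)$ and $u'(\tau ao)=P'(o)u'(\tau)$. Hence

$$G_c(\tau,a)=\sum_o\big|e_c(\tau ao)-P_c(o)e_c(\tau)\big|.\tag{3}$$

In particular, $\sum_o|e_c(\tau ao)|\le|e_c(\tau)|+G_c(\tau,a)$. Multiplying by $\pi(\tau a)$, summing and iterating, we obtain for every $\pi$

$$\varepsilon_c(\pi)\le|e_c(\emptyset)|+\sum_{h=1}^H\ \sum_{|\tau|=h-1,\,a}\pi(\tau a)\,G_c(\tau,a).\tag{4}$$

**Step 2: local errors are small under $p$.** Write $\ell(\tau)=\|u'(\tau)\|_1$. We claim that

$$\sum_c\frac{G_c(\tau,a)^2}{\ell(\tau)}\le12\sqrt D\,g(\tau,a).\tag{5}$$

We omit the arguments $\tau$ and $a$ where they are clear. If $\ell=0$, the left side is zero, so assume $\ell>0$.

By (3), $G_c\le2\sum_o|e_c(\tau ao)|$. Cauchy–Schwarz then gives $\sum_cG_c^2\le4mg$. If $\|u\|_1\le2\sqrt D\,\ell$, then $m\le3\sqrt D\,\ell$, and (5) follows.

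Otherwise, $m\le\frac32\|u\|_1$ and

$$\|e\|\ge\|u\|-\|u'\|\ge\frac{\|u\|_1}{2\sqrt D}.$$

By (2), $g\ge\|u\|_1/(6D)\ge\ell/(3\sqrt D)$. On the other hand, the definition of $G_c$ and the orthogonality of $Q$ give

$$\Big(\sum_cG_c^2\Big)^{1/2}\le\|u'(\tau)\|+\sum_o\|u'(\tau ao)\|\le2\ell .$$

So the left side of (5) is at most $4\ell\le12\sqrt D\,g$. This proves (5).

Now fix $h$. Let $\sum_{\tau\to s}$ denote a sum over prefixes of length $h-1$ that end in $s$. Define

$$E_c(x)=\sum_{\tau\to s}p(\tau a)\frac{G_c(\tau,a)^2}{\ell(\tau)},\qquad E_c=\sum_xE_c(x).$$

By (5) and Lemma 2,

$$\sum_cE_c\le12\sqrt D\,\xi.\tag{6}$$

**Step 3: changing the policy.** Define

$$\Sigma_\pi(x)=\sum_{\tau\to s}\pi(\tau a)\frac{u'(\tau)u'(\tau)^\top}{\ell(\tau)},\qquad\Sigma(x)=\mathbb E_{\pi\sim p}\Sigma_\pi(x).$$

Let $\Sigma^+$ be the pseudoinverse of $\Sigma(x)$. Every $v$ in the range of $\Sigma(x)$ can be written as

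$$v=\sum_{\tau\to s}\frac{p(\tau a)}{\ell(\tau)}\,\big(u'(\tau)^\top\Sigma^+v\big)\,u'(\tau).$$

The triangle inequality for the seminorm, followed by Cauchy–Schwarz, gives

$$G_{c,h,x}(v)\le\sqrt{E_c(x)}\,\sqrt{v^\top\Sigma^+v}.\tag{7}$$

For $p$-almost every $\pi$, almost every $u'(\tau)$ with $\pi(\tau a)=1$ lies in this range. Indeed, its component in the kernel of $\Sigma(x)$ has zero second moment under the weights $p(\tau a)/\ell(\tau)$.

Put $\beta(x)=\sum_c\sqrt{w'_c}\,\beta_{M'_c,h}(x)$. Coverability gives

$$\sum_{\tau\to s}\pi(\tau a)\,\ell(\tau)\le\beta(x),\qquad\sum_x\beta(x)\le K\sqrt{C'}.$$

Apply (7), and then Cauchy–Schwarz over $\tau$ and over $x$. For $p$-almost every $\pi$ and all $c$,

$$\sum_{|\tau|=h-1,\,a}\pi(\tau a)G_c(\tau,a)\le\sum_x\sqrt{E_c(x)\,\beta(x)\operatorname{tr}\big(\Sigma(x)^+\Sigma_\pi(x)\big)}\le\sqrt{E_c\,\Phi(\pi)},\tag{8}$$

where

$$\Phi(\pi)=\sum_x\beta(x)\operatorname{tr}\big(\Sigma(x)^+\Sigma_\pi(x)\big).$$

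**Step 4: taking expectations.** Padding with zeros does not change these traces. So the function $\Phi$, and the exceptional set of policies in (8), depend on $\Theta'$ but not on $(\Theta,z)$. The policy $\pi^*$ has law $p$ and is independent of $\Theta'$. Hence (8) holds almost surely at $\pi=\pi^*$, and

$$\mathbb E\,\Phi(\pi^*)=\mathbb E\sum_x\beta(x)\operatorname{rank}\Sigma(x)\le K\,\mathbb E\,C'^{3/2}\le K\bar C^{3/2}.$$

Given $(\Theta,\Theta')$, the label $z$ has law $w$. By (6) and Lemma 2,

$$\mathbb E[E_z/w_z]\le\mathbb E\sum_cE_c\le36\,\bar C\sqrt J.$$

Take $c=z$ and $\pi=\pi^*$ in (4), and divide by $\sqrt{w_z}$. By (8) and Cauchy–Schwarz, each of the $H$ steps contributes at most

$$\big(36\bar C\sqrt J\cdot K\bar C^{3/2}\big)^{1/2}=6\,\bar C^{5/4}\sqrt K\,J^{1/4}$$

in expectation.

For the initial term, $m(\emptyset)\le2\sqrt D$, so Lemma 2 gives $\|e(\emptyset)\|^2\le2\sqrt D\,\xi$. Thus

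$$\mathbb E\frac{|e_z(\emptyset)|}{\sqrt{w_z}}\le\big(\mathbb E\|e(\emptyset)\|^2\big)^{1/2}\le\sqrt{6\bar C}\,J^{1/4}.$$

Since $\bar C,H,K\ge1$ and $6+\sqrt6<9$, the lemma follows. ∎

## Appendix C. Proof for Lemma 4

Define the mean and variance of a policy's value in the independent library:

$$v'(\pi)=\sum_cw'_cV_{M'_c}(\pi),\qquad\sigma'(\pi)^2=\sum_cw'_c\big(V_{M'_c}(\pi)-v'(\pi)\big)^2 .$$

The pairs $(\Theta,\pi_1)$ and $(\Theta',\pi^*)$ have the same law. So the expected regret of either episode is $\mathbb E[V_{M_z}(\pi^*)-v'(\pi^*)]$.

For a policy $\pi$, consider the vector

$$\sum_{|\tau|=H}\pi(\tau)\big(r(\tau)-v'(\pi)\big)u(\tau).$$

Its coordinate $c$ is $\sqrt{w_c}\,(V_{M_c}(\pi)-v'(\pi))$. Substitute $u=Qu'+e$. The part coming from $Qu'$ has norm exactly $\sigma'(\pi)$. Coordinate $c$ of the part coming from $e$ is at most $\varepsilon_c(\pi)$, because $|r-v'|\le1$. Therefore

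$$V_{M_z}(\pi^*)-v'(\pi^*)\le\frac{\sigma'(\pi^*)+\varepsilon_z(\pi^*)}{\sqrt{w_z}}.\tag{9}$$

We use (9) when $z\le q$, and the bound $1$ otherwise. Lemma 3 handles the term containing $\varepsilon_z$.

For the other term, note first that $\mathbb E[\mathbb 1\{z\le q\}/w_z]\le q$. The same equality in law as above, together with Pinsker's inequality, gives

$$\mathbb E\,\sigma'(\pi^*)^2=\mathbb E\operatorname{Var}\big(V_{M_z}(\pi_1)\mid\Theta,\pi_1\big)\le\tfrac12I(z;\tau_1\mid\Theta,\pi_1)\le\tfrac12I.$$

By Cauchy–Schwarz, this term contributes at most $\sqrt{qI/2}$. ∎

## Appendix D. Proof for Theorem 1

We may assume that $\mathcal H$, $\Lambda$ and $\bar C$ are finite. Let $I_j$, $J_j$ and $\bar C_j$ be the quantities of Lemma 4 in round $j$. They are functions of $F_j$. The chain rule gives $\sum_j\mathbb EJ_j=\Lambda$.

For the labels, let $\eta_j=\mathrm{Ent}(z_{1:j}\mid\Theta,F_{j+1})$, with $\eta_0=0$. Then

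$$\mathbb EI_j\le I(z_{1:j};Y_j\mid\Theta,F_j)=\eta_{j-1}+\mathrm{Ent}(z_j\mid z_{1:j-1},\Theta,F_j)-\eta_j .$$

Summing over $j$ and dropping conditioning gives

$$\sum_j\mathbb EI_j\le\sum_j\mathrm{Ent}(z_j\mid z_{1:j-1})=\mathcal H.$$

This remains valid when the labels depend on the history.

Since $\mathbb E\bar C_j^2=\bar C^2$, Hölder's and Jensen's inequalities give

$$\mathbb E\big[\bar C_j^{5/4}J_j^{1/4}\big]\le\big(\mathbb E\bar C_j^{5/3}\big)^{3/4}(\mathbb EJ_j)^{1/4}\le\bar C^{5/4}(\mathbb EJ_j)^{1/4}.$$

Sum Lemma 4 over both episodes of all $B$ rounds. By concavity,

$$\mathrm{Reg}\le2\sqrt{qB\mathcal H/2}+N_q+18\,\bar C^{5/4}H\sqrt K\,\Lambda^{1/4}B^{3/4}.$$

Substituting $B=N/2$ and using $18\cdot2^{-3/4}<11$ completes the proof. ∎

## Appendix E. Proof for Theorem 5

The last episodes of the tasks cost at most $T$ in total. Fix any other episode and condition on the history before it. Let $Y_1=(\pi_1,\tau_1)$ be this episode and $Y_2=(\pi_2,\tau_2)$ the next one. They have the same label $z$. Define $p$ and $w$ as before, and put

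$$I=I(z;Y_1\mid\Theta),\qquad J=I(\Theta;Y_1,Y_2).$$

**Truncation.** Let $p(\pi\mid\tau)$ be the posterior probability that $\pi^*=\pi$ after running $\pi$ and observing $\tau$. For $\lambda\in(0,1]$, define

$$f_\pi(\tau)=r(\tau)\,\mathbb 1\{p(\pi\mid\tau)\ge\lambda p(\pi)\}.$$

Let $\phi_c(\pi)$ be the mean of $f_\pi$ when $\pi$ is run in $M_c$. Set

$$\mu(\pi)=\mathbb E\,\phi_z(\pi),\qquad S_\Theta(\pi)=\sum_cw_c\big(\phi_c(\pi)-\mu(\pi)\big)^2,\qquad\bar S(\pi)=\mathbb E\,S_\Theta(\pi).$$

By Bayes' rule, the trajectory of $\pi$ given $\pi^*=\pi$ has density $p(\pi\mid\tau)/p(\pi)$ relative to its unconditional law. Truncation therefore lowers the expected optimal value by at most $\lambda$. The agent's expected return is at least $\mathbb E\mu(\pi^*)$.

The event $\mathcal G=\{p(\pi^*)\ge\lambda/L\}$ fails with probability at most $\lambda$. Also, $\phi_z-\mu\le\sqrt{S_\Theta/w_z}$ and $\mathbb E[1/w_z]\le C$. So the expected regret $\Delta$ of the episode satisfies

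$$\Delta\le2\lambda+\sqrt{C\,\mathbb E[\mathbb 1_{\mathcal G}\,S_\Theta(\pi^*)]}.\tag{10}$$

**Comparing $S_\Theta$ with $\bar S$.** For $\pi$ with $p(\pi)\ge\lambda/L$, consider the statistic

$$X_\pi=\mathbb 1\{\pi_1=\pi_2=\pi\}\,\frac{f_\pi(\tau_1)\big(f_\pi(\tau_2)-2\mu(\pi)\big)}{p(\pi)\,p(\pi\mid\tau_1)}.$$

The denominator cancels the probability of choosing $\pi$ twice. Hence $\mathbb E[X_\pi\mid\Theta]=S_\Theta(\pi)-\mu(\pi)^2$. The values of $X_\pi$ lie in an interval of length $3L^2/\lambda^3$.

Let $t_\Theta$ be the total variation distance between the law of $(Y_1,Y_2)$ given $\Theta$ and its marginal law. For all such $\pi$,

$$S_\Theta(\pi)\le\bar S(\pi)+3L^2t_\Theta/\lambda^3.$$

Pinsker's inequality gives $\mathbb Et_\Theta\le\sqrt{J/2}$. It also gives

$$\mathbb E\bar S(\pi^*)\le\tfrac12I(\Theta,z;Y_1)\le\tfrac12(I+J).$$

Substituting in (10),

$$\Delta\le\sqrt{CI/2}+\sqrt{CJ/2}+2\lambda+1.46\,\sqrt C\,L\,J^{1/4}\lambda^{-3/2}.$$

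Take $\lambda=(C^2L^4J)^{1/10}$. If $\lambda\le1$, then $\sqrt{CJ}\le\lambda$, and so $\Delta\le\sqrt{CI/2}+4.2\lambda$. This bound is trivial if $\lambda>1$, and it follows by taking a limit if $J=0$.

**Summation.** Within a task, the expected values of $I$ sum to at most $\ln C$. Over all episodes, the expected values of $J$ sum to at most $2\Lambda$, because each episode is counted at most twice. Concavity and $4.2\cdot2^{1/10}<5$ give the theorem. ∎

## Appendix F. Proof for Proposition 6

**(a)** The lower-bound proof of Auer et al. (2002) gives the following. For $n\ge C\ge2$, there are $C$ Bernoulli bandits, each with $C$ arms, on which every algorithm has average $n$-step regret $\Omega(\sqrt{Cn})$.

Use these bandits as the library, and draw each task's label independently and uniformly. Earlier tasks carry no information about the current label, so the bound applies to every task.

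**(b)** Let $k=K-1$, and number the arms $0,\dots,k$. Draw a hidden arm $a^*$ uniformly from $\{1,\dots,k\}$. It always pays $1$ in $M_1$ and always pays $0$ in $M_2$. Every other arm is a fair coin in both MDPs. Take arm $0$ as the optimal policy of $M_2$. Task labels are independent and uniform.

Call an arm $a\ge1$ *fresh* if it has never been pulled twice within one task. Call a round *good* if at least $k/2$ arms are fresh at its start.

If $a$ is fresh, the history has the same likelihood under $a^*=a$ as it would if all arms were fair coins. All fresh arms thus have equal posterior probability of being $a^*$. In a good round, each draw therefore selects a given fresh arm with probability at most $2/k$. This also holds conditionally on $a^*$, since the draws use only the history and the agent's own randomness.

By a union bound over pairs of episodes within tasks, a given arm stops being fresh in some good round with probability at most

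$$T\binom n2\Big(\frac2k\Big)^2\le\frac{2nN}{k^2}\le\frac1{20}.$$

The same bound holds for $a^*$. A round that is not good can occur only after more than $k/2$ arms have stopped being fresh in good rounds. By Markov's inequality, this has probability at most $1/10$.

Consequently, each episode pulls $a^*$ with probability at most $\frac1{10}+\frac1{20}+\frac2k\le\frac14$. With probability at least $1/4$, the label is $1$ and another arm is pulled, which costs $1/2$. ∎

## Appendix G. Proof for Corollary 7

**(a) and (b).** Apply Theorem 1 with $q=C$ and $\Lambda\le C\ln|\mathcal M|$. In (a) there are at most $C^T$ label sequences. In (b) there are at most

$$C^T\sum_{i<T}\binom{B-1}{i}\le(eCN/T)^T.$$

In each case $\mathcal H$ is at most the logarithm of this number.

**(c)** There are finitely many pairs consisting of a library and a task sequence. With finitely many outcomes, there are also finitely many deterministic adaptive adversaries. Call this finite set of environments $\mathcal E$.

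For each prior $\nu$ on $\mathcal E$, extend Algorithm 1 arbitrarily to histories of probability zero. Let $R_\nu\in\mathbb R^{\mathcal E}$ be its vector of expected regrets. By (a) or (b), $\langle\nu,R_\nu\rangle$ is at most the stated bound.

Let $\mathcal R$ be the closed convex hull of these vectors, which is compact. The minimax theorem gives

$$\min_{R\in\mathcal R}\max_\nu\langle\nu,R\rangle=\max_\nu\min_{R\in\mathcal R}\langle\nu,R\rangle.$$

The right side is at most the stated bound. Some finite mixture of the vectors $R_\nu$ is within one of the minimizer in every coordinate. Its weights give the required distribution over priors.

**(d)** Represent the labels by a Chinese restaurant process, with tables numbered in order of appearance. Let $\Theta$ list the MDPs of the tables used by the $T$ tasks.

Then $C$ is a sum of independent Bernoulli variables with means $\alpha/(\alpha+t-1)$, so $\bar C=O((1+\alpha)\ln(2T))$. Also,

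$$\Lambda\le\mathrm{Ent}(\Theta)\le\ln T+\bar C\ln|\mathcal M|.$$

The customers outside the first $i$ tables again form a Chinese restaurant process with parameter $\alpha$. Each of them sits at its first table with probability at least $1/(1+\alpha)$. Hence a task's label exceeds $q$ with probability at most $(\alpha/(1+\alpha))^q$.

Each label therefore has mean at most $1+\alpha$, and so entropy at most $1+\ln(1+\alpha)$. This gives $\mathcal H\le T(1+\ln(1+\alpha))$. Taking $q=\lceil(1+\alpha)\ln n\rceil$ gives $N_q\le T$, and Theorem 1 yields the claim. ∎
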